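# Shortest confidence sets for unit-specific coefficients in panel data models with latent group structure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a confidence set for one unit's coefficient can be when the unit's group is unknown. Existing procedures split the error probability between a confidence set for the membership and one for the group coefficient. We instead penalize each group's Wald statistic by the unit's membership likelihood ratio. The resulting set is asymptotically valid uniformly over units, and its coverage is exact when the groups differ in the coefficient of interest. With an efficient group-level estimator, it attains a lower bound on mean volume that applies to every valid confidence set. It improves on every split of the error probability, by a factor that can be arbitrarily large. We also show that a connected interval of mean length $O((NT)^{-1/2})$ exists exactly when the unit's minimax misclassification probability is below the significance level, and we construct the shortest one. The results for the confidence set extend to parametric panels with fixed $T$.

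**Keywords**: Panel data, latent group structure, confidence set, efficiency bound, unit-specific coefficients

**JEL classifications**: C12, C23, C38

## 1 Introduction

Panel models with latent groups let units differ while keeping the number of distinct coefficients small. Pooling estimates each of these coefficients at rate $\sqrt{NT}$. A researcher who cares about a particular unit must also learn its group, and this rests on the unit's own time series. When that series is noisy, doubt about the membership survives in large samples (Dzemski and Okui 2021).

Nishi and Okui (2026) address this problem in two steps. They write $\alpha=\alpha_1+\alpha_2$, form a membership confidence set of level $1-\alpha_1$, and report the union of the level $1-\alpha_2$ Wald sets of the retained groups. Their main theorem states that this minimum-type set has asymptotic coverage at least $1-\alpha$, uniformly over units. They prove the same for a connected, bias-corrected interval. The December 2026 revision of their paper chooses the split to minimize the worst-case mean length of the minimum-type interval.

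That choice is optimal within the two-step family. It leaves open how short a valid confidence set can be, and when a connected interval can shrink at the pooled rate. This paper answers both questions.

We propose two methods. The first lets the critical value for each group increase with the evidence that the unit belongs to it. A barely plausible group then contributes a very short piece, whereas the two-step set gives it a full one. The second method returns a connected interval, and it commits to a single group whenever the error probability allows.

Our contributions are threefold. First, we sharpen the coverage inequality to an equality, uniformly over units, when the groups differ in the coefficient of interest. This needs one ingredient that the two-step argument does not, namely asymptotic independence between a single unit and the pooled estimator. Remark 1 shows that the split cannot be avoided if their dependence is left unrestricted.

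Second, we derive an efficiency bound for all valid confidence sets, and our set attains it with the exact constant. With suitable weights, our set is smaller on average than any given two-step set under every membership simultaneously.

Third, we find the threshold for connected intervals. The pooled rate is attainable if and only if the unit's minimax misclassification probability is less than $\alpha$. There are designs in which our interval has this rate while the bias-corrected interval fails to shrink under every split.

**Literature review.** The latent group model and its estimators are due to Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016), among others. Dzemski and Okui (2024) construct confidence sets for memberships, and Akgun and Okui (2025) study selective inference on group coefficients. The two-step construction descends from Dufour (1990) and Berger and Boos (1994).

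Minimizing expected length through the Neyman–Pearson lemma is the idea of Pratt (1961). Evans, Hansen, and Stark (2005) develop its minimax and dual forms; see also Müller and Norets (2016). Sadinle, Lei, and Wasserman (2019) apply the same principle to sets of class labels, which corresponds to the membership step taken alone. We use these ideas to optimize the two steps jointly. Our lower bound adapts the local minimax argument of Hájek (1972) and the almost-everywhere argument of Bahadur (1964).

As in Yu and Hoff (2018), coverage here holds for each unit, whatever its coefficient. This differs from empirical Bayes coverage (e.g., Xie 2026), which treats the coefficient as random.

**Roadmap.** Section 2 sets up the model and Section 3 defines the two methods. Section 4 studies their coverage and length. Section 5 treats fixed $T$, and Section 6 concludes. The proofs are in the appendix.

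## 2 Settings and preliminaries

We observe $(y_{it},x_{it})$ for $i\le N$ and $t\le T$, where $x_{it}\in\mathbb R^p$ and
$$y_{it}=x_{it}'\beta_i^0+\varepsilon_{it},\qquad \beta_i^0=\theta^0_{g_i^0},\qquad g_i^0\in\mathbb G=\{1,\dots,G\}.$$
The number $G\ge2$ is fixed and known, and group $g$ has $N_g$ members. The target is $R\beta_i^0$ for an $r\times p$ matrix $R$ of full row rank. We write $n=NT$, fix $\alpha\in(0,1/2)$, and denote Lebesgue measure by $|\cdot|$.

### 2.1 Group-level statistics

Let $\hat\theta_g$, $\hat N_g$ and $\hat\Sigma_g$ estimate the coefficient, size and asymptotic variance of group $g$. Define
$$W_g(b)=(R\hat\theta_g-b)'\hat V_g^{-1}(R\hat\theta_g-b),\qquad \hat V_g=R\hat\Sigma_gR'/(\hat N_gT).$$
With $F$ the $\chi^2_r$ distribution function and $\mathrm{CS}_{i,\alpha_1}$ a membership confidence set, the minimum-type set is
$$\bigcup_{g\in \mathrm{CS}_{i,\alpha_1}}\{b:W_g(b)\le F^{-1}(1-\alpha_2)\}.\tag{1}$$

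The ellipsoid $\{W_g<c\}$ has volume $n^{-r/2}\hat v_gu(c)$, where
$$\hat v_g=\det(2\pi n\hat V_g)^{1/2},\qquad u(c)=\frac{c^{r/2}}{2^{r/2}\,\Gamma(r/2+1)}.$$
The trade-off between coverage and volume is described by
$$\Psi(q)=\max_{c\ge0}\{qF(c)-u(c)\},\qquad q\ge 0.\tag{2}$$
Since $F'(c)=e^{-c/2}u'(c)$, the unique maximizer is $c^*(q)=2\log\max(q,1)$. Hence $\Psi$ is zero on $[0,1]$, is positive and analytic on $(1,\infty)$, and has continuous derivative $F(c^*(q))$. Also $\Psi(q)\le q$, and as $q\to\infty$ we have $\Psi(q)/q\to1$ and $q-\Psi(q)\ge u(c^*(q))\to\infty$.

### 2.2 The evidence on membership

Suppose that a unit-level statistic has density $f_g$ when the unit is in group $g$. Its information about membership is carried by $s=(f_1,\dots,f_G)/\sum_hf_h$. Let $P_g$ be the law of $s$ under $f_g$, with expectation $E_g$. We call $\mathcal P=(P_1,\dots,P_G)$ a *membership experiment*.

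More generally, the term covers any $G$ laws on the simplex with $dP_g=s_g\,d(\sum_hP_h)$ (Blackwell 1951). These form a compact set under weak convergence, the topology we use throughout. An experiment is *Gaussian* if $f_g$ is the $N(m_g,I_p)$ density, and *perfect* if $P_g(s_g=1)=1$ for all $g$.

Let $w$ be a vector of positive weights summing to one. The weight $w_g$ is the importance attached to a short set when the unit is in group $g$. Put $\ell_g=s_g/\sum_hw_hs_h$ and $\bar E=\sum_hw_hE_h$. For any bounded statistic $\varphi$,
$$E_g\varphi=\bar E[\ell_g\varphi],\qquad 0\le \ell_g\le 1/w_g.\tag{3}$$
The minimax misclassification probability is
$$\mathrm{err}(\mathcal P)=1-\min_\mu\bar E\max_g\mu_g\ell_g,$$
where $\mu$ ranges over probability vectors. A minimizer is called *least favorable*. This quantity is continuous in $\mathcal P$ and does not depend on $w$. For two Gaussian groups at distance $d$ it equals $\Phi(-d/2)$.

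For unit $i$, let $\hat\Omega_i$ estimate the variance of $\sum_tx_{it}\varepsilon_{it}$, allowing for serial correlation if needed. Define
$$Z_i=\hat\Omega_i^{-1/2}\sum_tx_{it}y_{it},\qquad \hat A_i=\hat\Omega_i^{-1/2}\sum_tx_{it}x_{it}',\qquad \xi_i=Z_i-\hat A_i\beta_i^0 .$$
Let $\hat{\mathcal P}_i$ be the Gaussian experiment with means $\hat A_i\hat\theta_g$, and let $\hat s_i$ be its $s$ evaluated at $Z_i$. The researcher chooses weights $\hat w_i$, for example equal weights or the estimated group shares. Hats on other quantities indicate that they are computed from these inputs.

## 3 Inference methods for unit-specific coefficients

### 3.1 Confidence set based on penalized Wald statistics

For each $g$, let $a_g$ be the unique solution of
$$E_gF\big(c^*(a_g\ell_g)\big)=1-\alpha.\tag{4}$$
Our confidence set is
$$\mathrm{CS}^{\mathrm{PW}}(i,\alpha)=\bigcup_{g\in\mathbb G}\big\{b:W_g(b)<c^*(\hat a_g\hat\ell_g)\big\}=\Big\{b:\min_g\big[W_g(b)-2\log(\hat a_g\hat\ell_g)\big]<0\Big\}.$$
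Computing it requires $G$ monotone one-dimensional equations, each involving a Gaussian integral. In a perfect experiment, it is the level $1-\alpha$ Wald set of the true group. In an uninformative experiment, it is the union of all $G$ such sets.

### 3.2 Connected confidence interval

Let $r=1$. An interval can be short only by committing to one group. For $v\in(0,\infty)^G$ and $\lambda\in[0,\infty)^G$, define
$$c_g(\lambda)=c^*(\lambda_g\ell_g/v_g),\qquad B_g(\lambda)=v_g\Psi(\lambda_g\ell_g/v_g),$$
$$D^{\mathrm{int}}(\lambda)=(1-\alpha)\sum_g\lambda_g-\bar E\max_gB_g(\lambda).$$

When committing is too risky, the interval must span several groups. Given $b_1,\dots,b_G$ and $H\subseteq\mathbb G$, let $\operatorname{diam}H=\max_{g,h\in H}|b_g-b_h|$, with $\operatorname{diam}\emptyset=0$. Fix a tolerance $\eta>0$ and, for $\lambda\in\mathbb R^G$, define
$$k_H(\lambda)=\sum_{g\in H}\lambda_g\ell_g-\operatorname{diam}H,\qquad D^{\eta}(\lambda)=(1-\alpha)\sum_g\lambda_g-\eta\,\bar E\log\sum_He^{k_H(\lambda)/\eta}.$$
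This is the usual entropic smoothing of a maximum over $H$.

The interval $\mathrm{CI}(i,\alpha)$ is computed as follows, with $\hat v_g$ and $R\hat\theta_g$ in place of $v_g$ and $b_g$.

1. If $\mathrm{err}(\hat{\mathcal P}_i)<\alpha$, let $\hat\lambda$ maximize $D^{\mathrm{int}}$ and let $\hat\gamma$ maximize $B_g(\hat\lambda)$. Report $\{b:W_{\hat\gamma}(b)<c_{\hat\gamma}(\hat\lambda)\}$.
2. Otherwise, let $\hat\lambda$ maximize $D^\eta$, and draw $\hat H$ with probability proportional to $e^{k_H(\hat\lambda)/\eta}$. If $\mathrm{err}(\hat{\mathcal P}_i)\le\alpha+\eta$, add to $\hat H$ a maximizer of $\hat\mu_g\hat\ell_g$, where $\hat\mu$ is least favorable. Report the convex hull of $\bigcup_{g\in\hat H}\{b:W_g(b)<\log n\}$.

Ties are broken by any measurable rule. The added group protects coverage when the choice between the two cases is itself uncertain.

## 4 Asymptotic analysis

### 4.1 Assumptions

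Limits are taken as $N,T\to\infty$, and the true parameters may vary with $(N,T)$. The first three assumptions are those of Nishi and Okui (2026), after relabeling the groups.

**Assumption 1.** $\sqrt{N_gT}(\hat\theta_g-\theta_g^0)\to_dN(0,\Sigma_g)$ with $\Sigma_g>0$, for all $g$.

**Assumption 2.** $\hat N_g/N_g\to_p1$ for all $g$.

**Assumption 3.** $\hat\Sigma_g\to_p\Sigma_g$ for all $g$.

The next assumption replaces their coverage condition on the membership set.

**Assumption 4.** Along every sequence of units $i=i_N$:

(a) $\big(\xi_i,\sqrt{N_gT}(\hat\theta_g-\theta_g^0)\big)\to_dN\big(0,\operatorname{diag}(I_p,\Sigma_g)\big)$ for each $g$;

(b) $\hat A_iA_i^{-1}\to_pI_p$ for nonrandom invertible $A_i$ with $\|A_i\|^2=o(T\min_gN_g)$;

(c) $\hat w_i-w_i\to_p0$ for nonrandom weights $w_i$ bounded away from zero.

Part (a) combines a time-series central limit theorem with asymptotic independence. The independence holds if units are independent, $\hat\Omega_i$ uses only unit $i$, and dropping unit $i$ changes $\hat\theta_g$ by $o_p((N_gT)^{-1/2})$. In particular, it holds for leave-one-out estimators under the first two conditions.

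Part (b) asks for consistent second moments, and for one unit to be less informative than a whole group. The errors need not be Gaussian, and their variance may be arbitrarily large. We write $\mathcal P_i$ for the Gaussian experiment with means $A_i\theta_g^0$.

The connected interval needs one more condition.

**Assumption 5.** $r=1$, $N_g/N\to\tau_g>0$ and $R\theta_g^0\to b_g$. The distances $d_{i,gh}=\|A_i(\theta_g^0-\theta_h^0)\|$ satisfy $\max_{g,h}d_{i,gh}\le M(1+\min_{g\ne h}d_{i,gh})$ for a constant $M$.

The last requirement holds if the $\theta_g^0$ are fixed and distinct and the $A_i$ have bounded condition numbers.

### 4.2 Asymptotics for the penalized Wald set

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(i) We have $\liminf\min_{i\le N}P\big(R\beta_i^0\in\mathrm{CS}^{\mathrm{PW}}(i,\alpha)\big)\ge1-\alpha$.*

*(ii) If also $\sqrt{N_hT}\,\|R(\theta_g^0-\theta_h^0)\|\to\infty$ for all $g\ne h$, then*
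$$\max_{i\le N}\Big|P\big(R\beta_i^0\in\mathrm{CS}^{\mathrm{PW}}(i,\alpha)\big)-(1-\alpha)\Big|\to0 .$$

**Proof.** See the Appendix.

Under the conditions of part (ii), the set (1) with a fixed split covers with asymptotic probability at least $(1-\alpha_1)(1-\alpha_2)>1-\alpha$, whenever its two steps are asymptotically independent.

**Remark 1.** Some restriction on the dependence is necessary. Let $c_g$ be a random critical value with a given law and let $W\sim\chi_r^2$. By Makarov (1981), the supremum of $P(c_g\le W)$ over all couplings is the smaller of $1$ and $\inf_x\{P(c_g<x)+1-F(x)\}$. A rule valid under every coupling therefore admits thresholds $x_g$ with $P_g(c_g<x_g)+1-F(x_g)\le\alpha$. It then contains, up to boundaries, a two-step set with membership set $\{g:c_g\ge x_g\}$ and group-specific splits.

### 4.3 Asymptotics for the connected interval

**Theorem 2.** *Suppose Assumptions 1–5 hold. Then*
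$$\liminf\min_{i\le N}P\big(R\beta_i^0\in\mathrm{CI}(i,\alpha)\big)\ge1-\alpha.$$
*If the $b_g$ are distinct, coverage converges to $1-\alpha$ along every sequence of units with $\limsup\mathrm{err}(\mathcal P_i)<\alpha$.*

**Proof.** See the Appendix.

### 4.4 Length analysis

Fix a sequence of units, and let $E_{n,h}$ denote expectation when the unit is placed in group $h$. The asymptotic mean volume of a confidence set $C_n$ is
$$\mathcal L_h(C_n)=\sup_{K}\limsup_n E_{n,h}\min\{n^{r/2}|C_n|,K\}.$$
Truncation removes the effect of events of vanishing probability, and it only strengthens the lower bounds below.

Given $(\mathcal P,w,v)$, define $B_g$ as in Section 3.2 for any $r$, and put
$$D^{\mathrm{set}}(\lambda)=(1-\alpha)\sum_g\lambda_g-\bar E\sum_gB_g(\lambda),\qquad \rho_h=E_h\sum_gv_g\,u\big(c^*(a_g\ell_g)\big).$$
Let $L^{\mathrm{set}}$, $L^{\mathrm{int}}$ and $L^\eta$ be the suprema of $D^{\mathrm{set}}$, $D^{\mathrm{int}}$ and $D^\eta$.

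**Theorem 3.** *Suppose Assumptions 1–4 hold along the given sequence of units, whichever group the unit is placed in. Let $N_g/N\to\tau_g>0$ and $(\mathcal P_i,w_i)\to(\mathcal P,w)$, and set $v_g=\det(2\pi R\Sigma_gR'/\tau_g)^{1/2}$.*

*(i) $\mathcal L_h(\mathrm{CS}^{\mathrm{PW}})\le\rho_h$ for all $h$, and $\sum_hw_h\rho_h=L^{\mathrm{set}}$.*

*(ii) Under Assumption 5, if $\mathrm{err}(\mathcal P)<\alpha$, then $\sum_hw_h\mathcal L_h(\mathrm{CI})=L^{\mathrm{int}}<\infty$.*

*(iii) Under Assumption 5, if $\mathrm{err}(\mathcal P)>\alpha+\eta$, then for every $K$,*
$$\limsup\sum_hw_hE_{n,h}\min\{|\mathrm{CI}|,K\}\le L^\eta+\eta G\log2.$$

**Proof.** See the Appendix.

To show that these values cannot be improved, we need a model for the whole sample. Let $\vartheta$ collect $\theta_1,\dots,\theta_G$ and any nuisance parameters. It ranges over an open subset $\Xi$ of a Euclidean space, and all probabilities are measurable in $\vartheta$.

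**Assumption 6.** The data of unit $i$ have density $f_{n,g,\vartheta}$ when the unit is in group $g$. They are independent of the remaining data, whose law $Q_{n,\vartheta}$ does not depend on $g$. For every $\vartheta$ and every direction $\zeta$:

(a) under $Q_{n,\vartheta}$,
$$\log\frac{dQ_{n,\vartheta+\zeta/\sqrt n}}{dQ_{n,\vartheta}}=\zeta'S^{-1}X_n-\tfrac12\zeta'S^{-1}\zeta+o_p(1),$$
where $X_n\to_dN(0,S)$ and $S=S(\vartheta)>0$;

(b) $\|f_{n,g,\vartheta+\zeta/\sqrt n}-f_{n,g,\vartheta}\|_1\to0$ for all $g$;

(c) the membership experiment of $(f_{n,g,\vartheta})_g$ converges to some $\mathcal P_\vartheta$.

Let $S_{gg}$ be the block of $S$ for $\theta_g$. In the next theorem, the constants are evaluated at $\mathcal P_\vartheta$, $v_g=\det(2\pi RS_{gg}R')^{1/2}$ and $b_g=R\theta_g$. A confidence set is *valid* at a parameter value, or along a sequence of values, if its coverage has lower limit at least $1-\alpha$ under each of the $G$ memberships.

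**Theorem 4.** *Suppose Assumption 6 holds, and let $C_n$ be any measurable, possibly randomized, confidence set for $R\beta_i^0$. Let $L=L^{\mathrm{set}}$. If $r=1$ and $C_n$ is always an interval, we may instead take $L=L^{\mathrm{int}}$, which is infinite when $\mathrm{err}(\mathcal P_\vartheta)\ge\alpha$.*

*(i) If $C_n$ is valid at every $\vartheta$, then for Lebesgue-almost every $\vartheta$,*
$$\sum_hw_h\mathcal L_h(C_n)\ge L\quad\text{for all weights }w.$$

*(ii) Fix any $\vartheta$ and $w$. If $C_n$ is valid along $\vartheta+\zeta/\sqrt n$ for every $\zeta$, then the supremum of $\sum_hw_h\mathcal L_h(C_n)$ over these sequences is at least $L$.*

*(iii) Let $r=1$, and let $C_n$ be an interval valid at a point $\vartheta$ where $\Delta=\min_{g\ne h}|b_g-b_h|>0$. Then*
$$\liminf\max_hP_{n,h}(|C_n|\ge\Delta)\ge\mathrm{err}(\mathcal P_\vartheta)-\alpha,$$
*and $\liminf\sum_hw_hE_{n,h}\min\{|C_n|,K\}\ge L^\eta$ for $K\ge\operatorname{diam}\mathbb G$.*

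**Proof.** See the Appendix.

Theorems 3 and 4 match when $\hat\theta_g$ is efficient, meaning $\Sigma_g/\tau_g=S_{gg}$, and $\mathcal P=\mathcal P_\vartheta$. The set $\mathrm{CS}^{\mathrm{PW}}$ is then asymptotically shortest among all valid sets. A connected interval has finite $\sqrt{NT}$-scaled mean length exactly when $\mathrm{err}(\mathcal P)<\alpha$, and in that case ours is the shortest. With two groups, the condition reads $d>2\Phi^{-1}(1-\alpha)$.

**Remark 2.** Here is a long-panel model in which the bounds match. Let the regressors be fixed, the errors independent $N(0,\sigma_j^2)$, and the $\theta_g$ distinct. Fix the memberships of the units $j\ne i$ and suppose that
$$n^{-1}\sum_{j\ne i,\;g_j^0=g}\ \sum_tx_{jt}x_{jt}'/\sigma_j^2\to S_{gg}^{-1}>0.$$
Let $A_i=(\sum_tx_{it}x_{it}')^{1/2}/\sigma_i$ be invertible with $\|A_i\|^2=o(n)$. Let it either converge, as for a noisy unit, or have a diverging smallest eigenvalue. Then Assumption 6 holds with block-diagonal $S$ and $\mathcal P_\vartheta=\lim\mathcal P_i$. Efficiency means having the variance of generalized least squares with known groups.

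For instance, let the other units share one variance, let the eigenvalues of $T^{-1}\sum_tx_{jt}x_{jt}'$ be bounded away from zero, and let $\log N=o(T)$. Their unit-by-unit estimates are then uniformly consistent, by the Gaussian tail bound. Single-linkage clustering recovers their groups with probability approaching one, so least squares within the recovered groups is efficient.

### 4.5 Comparison with the two-step methods

In the limit experiment, a two-step rule is a possibly randomized membership set $\mathrm{CS}$ with $P_g(g\in\mathrm{CS})\ge1-\alpha_1$ for all $g$. Its mean volume under membership $h$ is
$$\rho_h^{\mathrm{MT}}=u\big(F^{-1}(1-\alpha_2)\big)\sum_gv_gP_h(g\in\mathrm{CS}).$$
This is the limiting mean volume of (1) when the $R\theta_g^0$ are distinct and the membership set is asymptotically a function of $Z_i$. We now display the dependence on the weights.

**Proposition 1.** *Fix $\mathcal P$, $v$, a vector $\rho^0\in\mathbb R^G$ and $\eta_0>0$.*

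*(i) The function $L^{\mathrm{set}}(w)-w\cdot\rho^0+\eta_0\sum_h\log w_h$ has a unique maximizer $w^*$, which is continuous in $(\mathcal P,v)$. For every $h$,*
$$\rho_h(w^*)-\rho_h^0\le\sup_w\{L^{\mathrm{set}}(w)-w\cdot\rho^0\}+G\eta_0.$$

*(ii) For every two-step rule with $\alpha_1,\alpha_2>0$, there are weights $w$ with $\rho_h(w)<\rho_h^{\mathrm{MT}}$ for all $h$.*

*(iii) For every $r$, $\alpha$ and $M<\infty$, there is a Gaussian experiment in which, with equal weights and equal $v_g$, every two-step rule with every split satisfies*
$$G^{-1}\sum_h\rho_h^{\mathrm{MT}}\ge M\max_h\rho_h.$$

**Proof.** See the Appendix.

Take $\rho^0=0$ in part (i). By continuity and compactness, the plug-in weights $w^*(\hat{\mathcal P}_i,\hat v)$ satisfy Assumption 4(c) when the group shares have positive limits. The worst-case mean volume of our set is then at most $\sup_wL^{\mathrm{set}}(w)+G\eta_0$. By Theorem 4(ii), no valid set has a worst case below $\sup_wL^{\mathrm{set}}(w)$. The worst case here is over memberships and local coefficient values, as in the criterion used for the optimal split. With an efficient estimator, our set is thus minimax among all procedures, up to the arbitrary tolerance $G\eta_0$.

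The example behind part (iii) uses many groups. For connected intervals, three groups already give a gain in rate. Let $p=r=1$ and $\alpha=0.1$, with limiting means $(m_1,m_2,m_3)=(0,2.7,10)$. Classifying by the nearest mean shows that $\mathrm{err}(\mathcal P)<0.09$, so our interval has length $O_p((NT)^{-1/2})$.

In the limit, the membership set of Dzemski and Okui (2024) retains group 1 if $Z\le\Phi^{-1}(1-\alpha_1)$, and group 2 if $|Z-2.7|\le\Phi^{-1}(1-\alpha_1/2)$. For every $\alpha_1\le0.1$, it therefore retains both when $Z\in[1.06,1.28]$. On this event the bias-corrected interval contains $\hat\theta_1$ and $\hat\theta_2$. Its mean length does not tend to zero under any split.

## 5 Fixed-$T$ panels

When $T$ is fixed, a positive fraction of units is typically misclassified, and k-means converges to a pseudo-true value. In a parametric model, our set can use a mixture estimator instead. The model need not be linear or Gaussian.

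**Assumption 7.** Units are i.i.d. and $T$ is fixed. Membership is independent of the regressors $x_j$, with probabilities $\tau_g>0$. Given $x_j=x$ and membership $g$, the outcome vector has density $f(\cdot\mid x;\theta_g,\psi)$. The parameter $\vartheta=(\theta_1,\dots,\theta_G,\tau_1,\dots,\tau_{G-1},\psi)$ ranges over an open set, and at every $\vartheta$:

(a) $f(\cdot\mid x;\theta_g,\psi)$ is $L^1$-continuous in $(\theta_g,\psi)$ for each $x$;

(b) the mixture model is differentiable in quadratic mean, with nonsingular information $\mathcal I(\vartheta)$;

(c) estimators computed without unit $i$ satisfy $\sqrt N(\hat\vartheta-\vartheta)\to_dN(0,\mathcal I^{-1})$ and $\hat{\mathcal I}\to_p\mathcal I$.

Part (c) is the usual conclusion for maximum likelihood. We compute $\mathrm{CS}^{\mathrm{PW}}$ with $f_g=f(\cdot\mid x_i;\hat\theta_g,\hat\psi)$, $\hat V_g=R(\hat{\mathcal I}^{-1})_{gg}R'/N$ and $\hat w_i=\hat\tau$.

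**Theorem 5.** *Suppose Assumption 7 holds, let $N\to\infty$, and condition on $x_i$. Then $\mathrm{CS}^{\mathrm{PW}}$ is valid at every $\vartheta$. Its coverage under each membership converges to $1-\alpha$ if the $R\theta_g$ are distinct. For any other set $C_n$ that is valid at every $\vartheta$,*
$$\sum_h\tau_h\mathcal L_h(\mathrm{CS}^{\mathrm{PW}})\le\sum_h\tau_h\mathcal L_h(C_n)\quad\text{for almost every }\vartheta.$$

**Proof.** See the Appendix.

The criterion here is the mean volume for a randomly drawn unit with regressors $x_i$.

## 6 Conclusion

Replacing the split of the error probability by a likelihood penalty gives exact coverage and the smallest attainable mean volume. Whether a connected interval can share the pooled rate depends on a single comparison, between the minimax misclassification probability and $\alpha$.

The results are asymptotic and take $G$ as known, and we have not studied finite-sample performance. Coverage can be conservative when two groups share the coefficient of interest. Coverage in long panels needs no distributional model, but optimality is relative to a correctly specified one, such as the Gaussian model of Remark 2. We claim validity, but not optimality, for the connected interval when the misclassification probability lies in $[\alpha,\alpha+\eta]$.

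## Appendix

## A Proofs of the theoretical results

### A.1 Preliminary lemmas

**Lemma 1.** *Under Assumptions 1–4, every sequence of units has a subsequence along which $g_i^0=g$ is constant, $(\mathcal P_i,w_i)\to(\mathcal P,w)$, and*
$$(\hat{\mathcal P}_i,\hat w_i)\to_p(\mathcal P,w),\qquad \big(\hat s_i,W_g(R\theta_g^0)\big)\to_dP_g\otimes\chi_r^2.\tag{5}$$
*Under Assumption 5, $\mathcal P$ is Gaussian or perfect.*

**Proof.** Compactify $\mathbb R^p$ by adding one point $\infty$. Pass to a subsequence along which $g_i^0$ is constant, $w_i$ converges, and every $\delta_{hf}=A_i(\theta_h^0-\theta_f^0)$ converges. By Assumptions 1 and 4(b),
$$\hat A_i(\hat\theta_h-\hat\theta_f)=(I+o_p(1))(\delta_{hf}+o_p(1)),$$
which has the same limit in probability.

In a Gaussian experiment, at the point $m_f+\xi$, the coordinate $s_h$ is proportional to $\exp(\xi'\delta_{hf}-\|\delta_{hf}\|^2/2)$. This expression equals one for $h=f$. It extends continuously to $\delta_{hf}=\infty$ with value zero. So $s$ is a continuous function of $(\xi,\delta)$ on the compactified space, and $\mathcal P_i$ and $\hat{\mathcal P}_i$ have a common limit.

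Finally, $Z_i-\hat A_i\hat\theta_g=\xi_i+o_p(1)$. Assumptions 2, 3 and 4(a) and the continuous mapping theorem give (5). Under Assumption 5, the limits of the $\delta_{hf}$ with $h\ne f$ are all finite or all infinite. ∎

**Lemma 2.** *Equation (4) has a unique solution. It is continuous in $(\mathcal P,w)$ and satisfies $a_g>w_g$. Moreover $\sum_hw_h\rho_h=L^{\mathrm{set}}$, and any random critical values $c_g\ge0$ satisfy*
$$\bar E\sum_gv_gu(c_g)\ge L^{\mathrm{set}}+\sum_gv_ga_g\{E_gF(c_g)-(1-\alpha)\}.\tag{6}$$

**Proof.** We have $\ell_g>0$ almost surely under $P_g$. The left side of (4) is therefore continuous in $a_g$, increases from 0 to 1, and is strictly increasing where positive. It vanishes for $a_g\le w_g$, by (3), and it is jointly continuous in $(a_g,\mathcal P,w)$. This proves the claims about $a_g$.

By (2), $v_gu(c_g)\ge\lambda_g\ell_gF(c_g)-B_g(\lambda)$. Summing and using (3) gives
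$$\bar E\sum_gv_gu(c_g)\ge D^{\mathrm{set}}(\lambda)+\sum_g\lambda_g\{E_gF(c_g)-(1-\alpha)\}.$$
Take $c_g=c^*(a_g\ell_g)$. Then $\sum_hw_h\rho_h\ge D^{\mathrm{set}}(\lambda)$ for all $\lambda$, with equality at $\lambda_g=v_ga_g$. Hence this $\lambda$ attains $L^{\mathrm{set}}$, and (6) follows. ∎

**Lemma 3.** *(i) If $\mathrm{err}(\mathcal P)\ge\alpha$, then $L^{\mathrm{int}}=\infty$.*

*(ii) Let $\mathcal P$ be Gaussian or perfect, with $\mathrm{err}(\mathcal P)<\alpha$. For each $\lambda$, almost surely, $\max_gB_g(\lambda)$ is either zero or attained at a single group. The function $D^{\mathrm{int}}$ has a unique maximizer $\lambda$, continuous in $(\mathcal P,w,v)$. With $\gamma=\arg\max_gB_g(\lambda)$,*
$$E_g\big[1\{\gamma=g\}F(c_g(\lambda))\big]=1-\alpha\ \text{ for all }g,\qquad \bar E\big[v_\gamma u(c_\gamma(\lambda))\big]=L^{\mathrm{int}}.\tag{7}$$

*(iii) Let $\mathcal P$ be Gaussian with $\mathrm{err}(\mathcal P)=\alpha$, and let $\mu$ be least favorable. The set $O_g=\{z:\mu_gf_g(z)>\mu_hf_h(z)\ \text{for all }h\ne g\}$ has probability $1-\alpha$ under $f_g$ and does not depend on the choice of $\mu$.*

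**Proof.** (i) Let $\mu$ be least favorable. Since $1-\alpha\ge\bar E\max_g\mu_g\ell_g$, for $k>0$ we have
$$D^{\mathrm{int}}(k\mu)\ge\bar E\Big[k\max_h\mu_h\ell_h-\max_gB_g(k\mu)\Big].$$
The integrand is nonnegative. Because $q-\Psi(q)\to\infty$, it diverges as $k\to\infty$ wherever $\max_h\mu_h\ell_h>0$. That event has positive probability, so Fatou's lemma gives the claim.

For (ii) and (iii), note that Gaussian means must be distinct. If two coincided, the prior with mass $1/2$ on each would give $\mathrm{err}(\mathcal P)\ge1/2>\alpha$.

(ii) *Ties.* In a perfect experiment, at most one $B_g$ is positive. In a Gaussian experiment, fix $g\ne h$ with $\lambda_g,\lambda_h>0$, and put $q_g=\lambda_g\ell_g/v_g$. Consider any line in the direction $m_g-m_h$. On it, $q_g$ and $q_h$ are bounded and analytic, and $q_g/q_h$ is a nonconstant exponential function. Thus $\{q_g>1,q_h>1\}$ is a bounded open subset of the line.

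Suppose $B_g-B_h$ vanished identically on one of its components. At each endpoint, one of $B_g$ and $B_h$ is zero, so both are. This gives $q_g=q_h=1$ at two distinct points, which is impossible. By analyticity, $B_g-B_h$ has countably many zeros in the open set. Fubini's theorem shows that $\{B_g=B_h>0\}$ is null.

*Existence.* For every $c$, (2) gives
$$D^{\mathrm{int}}(\lambda)\le\|\lambda\|_1\big\{1-\alpha-F(c)(1-\mathrm{err}(\mathcal P))\big\}+u(c)\max_gv_g.$$
For large $c$, the term in braces is negative. So a maximizer exists, and maximizers are locally bounded in $(\mathcal P,w,v)$.

*First-order conditions.* The function $\max_gB_g$ is Lipschitz in $\lambda$. At each $\lambda$ it is almost surely differentiable, because positive ties are null and $\Psi'=0$ on $[0,1]$. Hence
$$\partial D^{\mathrm{int}}/\partial\lambda_g=1-\alpha-E_g\big[1\{\gamma=g\}F(c_g(\lambda))\big].$$
This is positive at $\lambda_g=0$, so any maximizer is interior. The first part of (7) follows. The second follows from the first, from (3), and from the identity $v_\gamma u(c_\gamma)=\lambda_\gamma\ell_\gamma F(c_\gamma)-B_\gamma$.

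*Uniqueness.* Keep $\gamma$ and $c_\gamma$ as defined by a maximizer $\lambda$. For any $\lambda'$, (7) gives
$$L^{\mathrm{int}}-D^{\mathrm{int}}(\lambda')=\bar E\Big[\max_gB_g(\lambda')-\big\{\lambda'_\gamma\ell_\gamma F(c_\gamma)-v_\gamma u(c_\gamma)\big\}\Big].$$
The integrand is nonnegative. If $\lambda'$ is also a maximizer, it vanishes almost surely, so $c_\gamma=c_\gamma(\lambda')$ by uniqueness in (2). The event $\{\gamma=g,\ c_g>0\}$ has positive probability, and hence $\lambda'_g=\lambda_g$. Continuity follows from uniqueness, local boundedness, and the joint continuity of $D^{\mathrm{int}}$.

(iii) On $[0,\infty)^G$, the function $\int\max_g\mu_gf_g-(1-\alpha)\|\mu\|_1$ is nonnegative and vanishes at a least favorable $\mu$. Ties at the maximum lie on hyperplanes, so its $g$th right partial derivative there is $\int_{O_g}f_g-(1-\alpha)$. This must be nonnegative. Hence $O_g\neq\emptyset$, so $\mu_g>0$, and the derivative is zero.

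If $\mu'$ is also least favorable, then
$$\sum_g\mu'_g\int_{O_g}f_g=1-\alpha=\int\max_g\mu'_gf_g.$$
Thus $\mu'_gf_g\ge\mu'_hf_h$ almost everywhere on the open set $O_g$, and everywhere on it by continuity. The inequality is strict because $f_g/f_h$ has no local minimum. Exchanging $\mu$ and $\mu'$ completes the proof. ∎

**Lemma 4.** *$D^\eta$ has a unique maximizer $\lambda$, continuous in $(\mathcal P,w,b)$. If $H$ is drawn with probability proportional to $e^{k_H(\lambda)/\eta}$, then $P_g(g\in H)=1-\alpha$ and $\bar E\operatorname{diam}H\le L^\eta+\eta G\log2$.*

**Proof.** The Hessian of $D^\eta$ is $-\eta^{-1}$ times the expected conditional covariance matrix of $(\ell_g1\{g\in H\})_g$ given $s$. It is negative definite, since every $H$ has positive probability and $\bar E\ell_g=1$. Keeping only the term $H=\{g:\lambda_g>0\}$ gives $D^\eta(\lambda)\le\operatorname{diam}\mathbb G-\alpha\|\lambda\|_1$. Existence, uniqueness and continuity follow.

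By (3), the first-order condition is $P_g(g\in H)=1-\alpha$. Consequently $\bar E\operatorname{diam}H=(1-\alpha)\sum_g\lambda_g-\bar Ek_H$. Finally, $\eta\log\sum_He^{k_H/\eta}$ equals the conditional mean of $k_H$ plus $\eta$ times the entropy of $H$, and that entropy is at most $G\log2$. ∎

### A.2 Coverage and attained length

**Proof of Theorem 1.** It suffices to prove both claims along every subsequence given by Lemma 1. By (5) and Lemma 2, $\hat a_h\to_pa_h$ for all $h$, and
$$P\big(W_g(R\theta_g^0)<c^*(\hat a_g\hat\ell_g)\big)\to E_gF\big(c^*(a_g\ell_g)\big)=1-\alpha.$$
This event implies coverage, which proves (i). Under the condition in (ii), $W_h(R\theta_g^0)\to_p\infty$ for $h\ne g$, while all critical values are $O_p(1)$. The other groups therefore add $o(1)$ to the coverage. ∎

**Proof of Theorem 2.** Work along a subsequence from Lemma 1. We have $\hat v\to_pv$ and $R\hat\theta_h\to_pb_h$. There are three possibilities.

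Suppose $\mathrm{err}(\mathcal P)<\alpha$. Case 1 applies with probability approaching one, and $\hat\lambda\to_p\lambda$. By Lemma 3(ii), $1\{\gamma=g\}c_g(\lambda)$ is almost surely continuous in its inputs. Hence (5) and (7) give
$$P\big(\hat\gamma=g,\ W_g(R\theta_g^0)<c_g(\hat\lambda)\big)\to1-\alpha.$$
If the $b_h$ are distinct, the other groups add $o(1)$, as in Theorem 1.

Suppose $\mathrm{err}(\mathcal P)>\alpha$. Case 2 applies with probability approaching one. Lemma 4 and (5) give $\liminf P(g\in\hat H)\ge1-\alpha$. Also $W_g(R\theta_g^0)<\log n$ with probability approaching one.

Suppose $\mathrm{err}(\mathcal P)=\alpha$, so that $\mathcal P$ is Gaussian. By Skorokhod's representation, we may treat the convergence in (5) and that of $\hat v$ as almost sure. Fix an outcome in which the limit of $\hat s_i$ is $s(z)$ for some $z\in O_g$. This has probability $1-\alpha$ by Lemma 3(iii). By Fatou's lemma, it suffices to show that group $g$ is eventually included, with a critical value tending to infinity. We may pass to a further subsequence along which the same case always applies.

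In case 2, every limit point of $\hat\mu$ is least favorable for $\mathcal P$. So the added group is eventually $g$, and its critical value is $\log n$.

In case 1, $\|\hat\lambda\|_1\to\infty$, because a finite limit point would maximize $D^{\mathrm{int}}$, contradicting Lemma 3(i). Let $\hat\lambda/\|\hat\lambda\|_1\to\mu$ along a further subsequence. Since $\Psi(q)/q\to1$, we have $B_h(\hat\lambda)/\|\hat\lambda\|_1\to\mu_h\ell_h$ uniformly in $s$. The maximized objective is at least its value zero at the origin. Dividing it by $\|\hat\lambda\|_1$ gives $\bar E\max_h\mu_h\ell_h\le1-\alpha$, so $\mu$ is least favorable. Since $z\in O_g$, it follows that $\hat\gamma=g$ eventually and $c_g(\hat\lambda)\to\infty$. ∎

**Proof of Theorem 3.** Place the unit in group $h$. Then (5) holds along the whole sequence, and $\hat v\to_pv$.

For (i), $n^{r/2}|\mathrm{CS}^{\mathrm{PW}}|\le\sum_g\hat v_gu(c^*(\hat a_g\hat\ell_g))$. The right side converges in distribution to a bounded variable with mean $\rho_h$. Lemma 2 gives the identity.

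For (ii), Lemma 3(ii) shows that $\sqrt n|\mathrm{CI}|$ converges in distribution to the bounded variable $v_\gamma u(c_\gamma(\lambda))$ under $P_h$. Now average over $h$ and use (7).

For (iii), no group is added with probability approaching one, and $|\mathrm{CI}|=\operatorname{diam}\hat H+o_p(1)$. Lemma 4 gives the bound. ∎

### A.3 The lower bound

**Proof of Theorem 4.** That $L^{\mathrm{int}}$ is infinite when $\mathrm{err}\ge\alpha$ is Lemma 3(i). Any randomization is included among the remaining data.

Fix $w$, $\lambda\in[0,\infty)^G$ and $K\ge\max_g\lambda_g/w_g$, so that $\sum_g\lambda_g\ell_g\le K$. Define
$$J_n(\vartheta)=\sum_g\Big[w_gE_{n,g}\min\{n^{r/2}|C_n|,K\}+\lambda_gP_{n,g}(R\theta_g\notin C_n)\Big]\in[0,2K],$$
with all expectations taken at $\vartheta$, and set $J_n=0$ outside $\Xi$. Let $\Pi_\kappa=N(0,\kappa I)$ for integers $\kappa$. Let $D$ be $D^{\mathrm{set}}$, or $D^{\mathrm{int}}$ for intervals. We first show that, at every $\vartheta$,
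$$\underline J(\vartheta):=\liminf_{\kappa}\liminf_n\int J_n(\vartheta+\zeta/\sqrt n)\,\Pi_\kappa(d\zeta)\ge D(\lambda)+\alpha\sum_g\lambda_g.\tag{8}$$

*Step 1: change of measure.* Put $\tilde C=\sqrt n\,C_n$. Compute $\ell$ from the densities $f_{n,g,\vartheta}$, and let $\zeta_g$ be the block of $\zeta$ for $\theta_g$. Define
$$\Lambda_\zeta=\min\{|\tilde C|,K\}+\sum_g\lambda_g\ell_g1\{\sqrt nR\theta_g+R\zeta_g\notin\tilde C\}\in[0,2K].$$
By Assumption 6(b) and (3), $J_n(\vartheta+\zeta/\sqrt n)$ is within $o(1)$ of the mean of $\Lambda_\zeta$. In this mean, unit $i$ is drawn from $\sum_gw_gf_{n,g,\vartheta}$ and the remaining data from $Q_{n,\vartheta+\zeta/\sqrt n}$.

Let $E^0$ denote the same expectation with $Q_{n,\vartheta}$ instead, and let $e(\zeta,x)=\exp(\zeta'S^{-1}x-\zeta'S^{-1}\zeta/2)$. Take a bounded open set $\mathcal X$. For $x\in\mathcal X$, $e(\zeta,x)$ is bounded uniformly in $\zeta$. Since $\Lambda_\zeta\ge0$, Assumption 6(a) gives
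$$J_n(\vartheta+\zeta/\sqrt n)\ge E^0\big[\Lambda_\zeta1\{X_n\in\mathcal X\}e(\zeta,X_n)\big]-o(1).$$
The remainder is bounded uniformly in $\zeta$, so the inequality can be integrated against $\Pi_\kappa$.

*Step 2: the Gaussian posterior.* Let $S^\kappa=(S^{-1}+I/\kappa)^{-1}$ and $y=S^\kappa S^{-1}x$. Then
$$e(\zeta,x)\,\Pi_\kappa(d\zeta)=m_\kappa(x)\,N(y,S^\kappa)(d\zeta),$$
where $m_\kappa$ is the density of $N(0,S+\kappa I)$ with respect to $N(0,S)$. Choose
$$\mathcal X=\big\{x:\|x\|<\kappa,\ \ \|R(y_g-y_h)\|>2\kappa^{1/4}+K\ \text{for all }g\ne h\big\}.$$
Its boundary is null. Its $N(0,S+\kappa I)$ probability tends to one as $\kappa\to\infty$, because $y/\sqrt\kappa$ converges in law to a standard normal vector.

Let $q_g$ be the density of $\sqrt nR\theta_g+R\zeta_g$ when $\zeta\sim N(y,S^\kappa)$. Let $U_g$ be the ball of radius $\kappa^{1/4}$ about its mean. Since $S^\kappa\le S$, we have $\int_{U_g^c}q_g\le\omega_\kappa$ for a sequence $\omega_\kappa\to0$.

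For all large $n$ and all $x\in\mathcal X$, these balls are more than $K$ apart. If $R\theta_g=R\theta_h$, this follows from the definition of $\mathcal X$. Otherwise it holds because $\sqrt n\|R(\theta_g-\theta_h)\|\to\infty$ and $\mathcal X$ is bounded.

*Step 3: the posterior loss.* Let $B_g^\kappa$ be $B_g(\lambda)$ with $S^\kappa$ in place of $S$. For every Borel set $A$,
$$\lambda_g\ell_g\int_Aq_g-|A|\le\int(\lambda_g\ell_gq_g-1)_+=B_g^\kappa,$$
by (2), since the level sets of $q_g$ are ellipsoids. Write $\mathcal B^\kappa=\sum_gB_g^\kappa$, or $\max_gB_g^\kappa$ for intervals. We claim that, for $x\in\mathcal X$ and large $n$,
$$\int\Lambda_\zeta\,N(y,S^\kappa)(d\zeta)\ge\sum_g\lambda_g\ell_g-\mathcal B^\kappa-K\omega_\kappa.\tag{9}$$
If $|\tilde C|\ge K$, this follows from $\sum_g\lambda_g\ell_g\le K$. Otherwise, use $|\tilde C|\ge\sum_g|\tilde C\cap U_g|$ and apply the preceding inequality to each $\tilde C\cap U_g$. An interval shorter than $K$ meets at most one ball, which gives the version with the maximum.

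The right side of (9) is a bounded continuous function of $s$, and $s$ is independent of $X_n$ under $E^0$. By Assumption 6(a) and (c), the inner lower limit in (8) is at least
$$N(0,S+\kappa I)(\mathcal X)\,\Big(\sum_g\lambda_g-\bar E\mathcal B^\kappa-K\omega_\kappa\Big).$$
Letting $\kappa\to\infty$ proves (8).

*Step 4: part (ii).* Validity along the sequence with direction $\zeta$ gives
$$\limsup_nJ_n(\vartheta+\zeta/\sqrt n)\le\sum_hw_h\mathcal L_h(C_n)+\alpha\sum_g\lambda_g,$$
with $\mathcal L_h$ computed along that sequence. By the reverse Fatou lemma and (8), the supremum in (ii) is at least $D(\lambda)$. Now take the supremum over $\lambda$.

*Step 5: part (i).* Let $\mathcal O\subset\Xi$ be a ball. Since $J_n$ is bounded, for fixed $\kappa$,
$$\int_{\mathcal O}\int J_n(\vartheta+\zeta/\sqrt n)\,\Pi_\kappa(d\zeta)\,d\vartheta=\int_{\mathcal O}J_n(\vartheta)\,d\vartheta+o(1).$$
Fatou's lemma and its reverse give $\int_{\mathcal O}\underline J\le\int_{\mathcal O}\limsup_nJ_n$. By Lebesgue's differentiation theorem, $\underline J\le\limsup_nJ_n$ almost everywhere.

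Validity and (8) then give $\sum_hw_h\mathcal L_h(C_n)\ge D(\lambda)$ almost everywhere. A single null set serves for all rational $(w,\lambda)$, and continuity extends the inequality to all $(w,\lambda)$.

*Step 6: part (iii).* The law of the remaining data does not depend on the membership, so (3) holds for statistics of the whole sample. The events $\{b_g\in C_n,\ |C_n|<\Delta\}$ are disjoint across $g$. With $\mu$ least favorable for $\mathcal P_\vartheta$, it follows that
$$\sum_g\mu_g\big\{P_{n,g}(b_g\in C_n)-P_{n,g}(|C_n|\ge\Delta)\big\}\le1-\mathrm{err}(\mathcal P_\vartheta)+o(1).$$
This proves the first claim.

For the second, start from $\{g:b_g\in C_n\}$ and keep each element $g$ with probability $\min\{1,(1-\alpha)/P_{n,g}(b_g\in C_n)\}$. The resulting set $H_n$ satisfies $P_{n,g}(g\in H_n)\to1-\alpha$. For every $\lambda\in\mathbb R^G$,
$$\min\{|C_n|,K\}\ge\operatorname{diam}H_n\ge\sum_{g\in H_n}\lambda_g\ell_g-\eta\log\sum_He^{k_H(\lambda)/\eta}.$$
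The weighted expectation of the right side converges to $D^\eta(\lambda)$. ∎

### A.4 Remaining proofs

**Proof of Proposition 1.** (i) The critical values built for $w$ satisfy $E_gF(c_g)=1-\alpha$. So (6) gives $L^{\mathrm{set}}(\tilde w)\le\tilde w\cdot\rho(w)$ for all weights $\tilde w$, with equality at $\tilde w=w$. Hence $L^{\mathrm{set}}$ is concave, and
$$(\tilde w-w)\cdot\rho(\tilde w)\le L^{\mathrm{set}}(\tilde w)-L^{\mathrm{set}}(w)\le(\tilde w-w)\cdot\rho(w).$$
Since $\rho$ is continuous, it is the gradient of $L^{\mathrm{set}}$ on the simplex.

Constant critical values in (6) show that $0\le L^{\mathrm{set}}\le u(F^{-1}(1-\alpha))\sum_gv_g$. The logarithmic barrier therefore yields a unique interior maximizer, continuous in $(\mathcal P,v)$. At that point, $\rho_h(w^*)-\rho_h^0+\eta_0/w_h^*$ is the same for all $h$. Averaging with weights $w^*$ shows that the common value is $L^{\mathrm{set}}(w^*)-w^*\cdot\rho^0+G\eta_0$, which gives the bound.

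(ii) A two-step rule has $c_g=F^{-1}(1-\alpha_2)1\{g\in\mathrm{CS}\}$, so $E_gF(c_g)\ge1-\alpha+\alpha_1\alpha_2$. By (6) and $a_g>w_g$,
$$L^{\mathrm{set}}(w)-w\cdot\rho^{\mathrm{MT}}\le-\alpha_1\alpha_2\min_gv_g\quad\text{for all }w.$$
Apply (i) with $\rho^0=\rho^{\mathrm{MT}}$ and small $\eta_0$.

(iii) Take $p=G$ and $v_g=1$, and let $m_g$ be $d$ times the $g$th coordinate vector. By symmetry, $\rho_h=L^{\mathrm{set}}$ for all $h$. Write $Z^{(g)}$ for the $g$th coordinate of the observation, and put
$$z=\Phi^{-1}(1-\alpha),\qquad \pi_d=\Phi(z-d),\qquad x_0=d-z-r/d.$$
Consider $c_g=2d(Z^{(g)}-x_0)_+$. With $W\sim\chi_r^2$, as $d\to\infty$,
$$E_gF(c_g)=E\,\Phi\big(z+(r-W/2)/d\big)=1-\alpha+\frac{r\phi(z)}{2d}+o(1/d).$$
This exceeds $1-\alpha$ for large $d$. If $Z^{(g)}\sim N(0,1)$, the mean of $u(c_g)$ is at most
$$\phi(x_0)\int_0^\infty u(2d\,x)e^{-x_0x}dx=\frac{\phi(x_0)}{x_0}\Big(\frac d{x_0}\Big)^{r/2}=(e^r+o(1))\pi_d.$$
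Under $\bar E$, the coordinate $Z^{(g)}$ is standard normal with probability $1-1/G$. For large $d$ and then large $G$, (6) thus gives $L^{\mathrm{set}}\le G(e^r+1)\pi_d$.

Now take any two-step rule. By the Neyman–Pearson lemma, it includes $g$ with probability at least $\Phi(\Phi^{-1}(1-\alpha_1)-d)\ge\pi_d$ under $N(0,I)$. The $\chi^2$ divergence of the equally weighted mixture from $N(0,I)$ is $(e^{d^2}-1)/G$. For large $G$, their total variation distance is therefore at most $\pi_d/2$. Consequently,
$$\frac{G^{-1}\sum_h\rho_h^{\mathrm{MT}}}{L^{\mathrm{set}}}\ge\frac{u(F^{-1}(1-\alpha_2))}{2(e^r+1)}\cdot\frac{\Phi(\Phi^{-1}(1-\alpha_1)-d)}{\pi_d}.$$
The second factor is at least one. Choose $\alpha_0\in(0,\alpha)$ so that the first factor exceeds $M$ whenever $\alpha_2\le\alpha_0$. If instead $\alpha_2>\alpha_0$, then $\alpha_1<\alpha-\alpha_0$. In that case the first factor is bounded away from zero, and the second diverges uniformly as $d\to\infty$. ∎

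**Proof of Theorem 5.** Let $\vartheta_k\to\vartheta$. By Assumption 7(a), the $G$ densities of unit $i$ converge in $L^1$. The corresponding vectors $s$ then converge in probability under each membership, and so the membership experiments converge.

The estimator $\hat\vartheta$ is consistent and independent of unit $i$, and $W_g(R\theta_g)\to_d\chi_r^2$. Hence (5) holds with $w=\tau$. The proofs of Theorems 1 and 3(i) use only (5), the convergence of $\hat v$, and, for exact coverage, the divergence of the other Wald statistics. They therefore apply, with $v_g=\det(2\pi TR(\mathcal I^{-1})_{gg}R')^{1/2}$.

For i.i.d. data, differentiability in quadratic mean implies the expansion in Assumption 6(a) (van der Vaart 1998, Theorem 7.2), here with $S=T\mathcal I^{-1}$. Assumption 6(b) follows from Assumption 7(a), and 6(c) is immediate because $T$ is fixed. Theorem 4(i) then gives the same constant $L^{\mathrm{set}}$ as a lower bound. Its null set does not depend on the weights, so we may take $w=\tau$. ∎

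## References

Akgun, O., and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics* 35, 1545–1552.

Berger, R. L., and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Blackwell, D. (1951). Comparison of experiments. *Proceedings of the Second Berkeley Symposium*, 93–102.

Bonhomme, S., and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with autocorrelated errors. *Econometrica* 58, 475–494.

Dzemski, A., and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203, 109844.

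Dzemski, A., and R. Okui (2024). Confidence set for group membership. *Quantitative Economics* 15, 245–277.

Evans, S. N., B. B. Hansen, and P. B. Stark (2005). Minimax expected measure confidence sets for restricted location parameters. *Bernoulli* 11, 571–590.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1, 175–194.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications* 26, 803–806.

Müller, U. K., and A. Norets (2016). Credibility of confidence sets in nonstandard econometric problems. *Econometrica* 84, 2183–2213.

Nishi, M., and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035, June 2026, revised December 2026.

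Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Sadinle, M., J. Lei, and L. Wasserman (2019). Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association* 114, 223–234.

Su, L., Z. Shi, and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Yu, C., and P. D. Hoff (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105, 319–335.
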